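# A sharp threshold for the relaxed rank problem over correlation polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a matrix in the correlation cone is the least number of Boolean rank-one matrices needed to decompose it, and the relaxed rank is its $\ell_1$ surrogate. We determine when the surrogate finds a random sparse decomposition. Let the terms be supported on $r$ independent uniform $k$-subsets of $n$ indices, where $k\to\infty$ and $k=n^{o(1)}$, and let $\mu$ be the mean number of terms covering a pair of indices. The transition occurs at $\binom k2D(\mu)\sim\log\binom nk$, where $D(\mu)$ is the relative entropy of $1+\mathrm{Poisson}(\mu)$ with respect to $\mathrm{Poisson}(\mu)$. For smaller $r$, the given decomposition is the only optimum, whatever its weights. For larger $r$ and equal weights, some optimum has no term close to a given one. When $k\gg\log n$ the critical rank is $n^2/(4k\log n)$. This is the Donoho–Tanner value for Gaussian matrices, attained here by a deterministic $0/1$ matrix.

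## 1 Introduction

For $y\subseteq[n]$, let $X^y=\mathbf 1_y\mathbf 1_y^\top$. These $2^n$ matrices generate the correlation cone $\mathcal C(n)$, and their convex hull is the correlation polytope $\mathsf{COR}(n)$. A *decomposition* of $\Gamma\in\mathcal C(n)$ is a solution of
$$\Gamma=\sum_{y\subseteq[n]}u_yX^y,\qquad u\ge0. \tag{1}$$
The *rank problem* minimizes $\|u\|_0$ subject to (1). The *relaxed rank problem* minimizes $\|u\|_1$.

Caprara, Furini, Gentile, Liberti and Lodi [5] study the hardness of these problems. They motivate the second as a proxy for the first, by analogy with compressed sensing: there are many more equations than the logarithm of the number of unknowns.

The analogy needs proof, because it fails in the worst case. Take $k-3$ common indices and three further disjoint pairs. Choosing one index from each pair gives eight $k$-sets, and the matrices of the four even choices have the same sum as those of the four odd choices. So the relaxation can fail to identify a decomposition with four terms.

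We therefore consider typical decompositions. Let $x_1,\dots,x_r$ be independent uniform $k$-subsets of $[n]$, called the *planted sets*. They are *recovered* if, for all weights $p_j>0$, the only optimum of the relaxed rank problem for $\Gamma=\sum_jp_jX^{x_j}$ is this decomposition. We ask:

1. up to which $r$ are the planted sets recovered?
2. does the answer agree with the prediction of compressed sensing?
3. does the rank problem succeed where its relaxation fails?

The answers depend on the mean number of planted sets containing a given pair,
$$\mu=r\binom k2\Big/\binom n2,$$
through the decreasing function
$$D(\mu)=\mathbb E\log\frac{1+P}{\mu},\qquad P\sim\mathrm{Poisson}(\mu).$$

We prove two main theorems, valid whenever $k\to\infty$ and $k=n^{o(1)}$. With probability tending to one, recovery holds if $kD(\mu)\ge(2+\varepsilon)\log n$ (Theorem 4.1) and fails if $kD(\mu)\le(2-\varepsilon)\log n$ (Theorem 4.5). Thus recovery stops when the information $\binom k2D(\mu)$ that a planted set leaves in its pairs falls below its entropy $\log\binom nk$.

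For $k\gg\log n$ the critical rank is
$$r^*\sim\frac{n^2}{4k\log n}\sim\frac{\binom n2}{2\log\binom nk},$$
which is the Gaussian prediction, constant included. For $k=O(\log n)$ a different law applies, and it permits recovery of order $n^2/(\log n)^2$ terms. For generic weights, the rank problem succeeds up to an unbounded multiple of the critical rank.

Section 2 reviews earlier work, and Section 3 collects preliminary facts. Section 4 proves the two theorems and their corollaries. Section 5 treats the rank problem, and Section 6 concludes. One lemma is proved in Appendix A.

## 2 Literature review

### 2.1 Faces of the correlation polytope

Membership in $\mathsf{COR}(n)$ is NP-complete [15], and $\mathsf{COR}(n)$ is affinely isomorphic to the cut polytope on $n+1$ nodes [6]. Uniqueness of a convex decomposition amounts to its terms spanning a simplex face.

Tropp [16] showed that order $\sqrt n$ random cuts span a common simplex face of the cut polytope and its semidefinite relaxation. Luh [13] reached the largest possible size of such faces, about $\sqrt{2n}$, and Kueng and Tropp [11] gave a decomposition algorithm for them. Kahn, Komlós and Szemerédi [10] showed that, for a large constant $C$, the span of $n-C$ random sign vectors usually contains no further sign vectors except their negatives. This yields simplex faces of the cut polytope with about $n$ vertices.

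These results concern dense vectors and use the kernel of $\Gamma$, so their methods stop at about $n$ terms. Our faces have $n^{2-o(1)}$ vertices.

### 2.2 Sparse recovery

Donoho and Tanner [7] related nonnegative $\ell_1$ recovery to faces of polytopes. For a Gaussian matrix with $a$ rows and $b$ columns, where $b/a\to\infty$ and $\log b=o(a)$, they located the threshold for a typical support at $a/(2\log(b/a))$ [8]. Experiments find Gaussian thresholds for several deterministic matrices [14].

Jiang, Yao, Liu and Guibas [9] applied $\ell_1$ minimization to inclusion matrices of the type considered here. They gave sufficient conditions for recovery in terms of overlaps between the sets. We know of no earlier sharp threshold for these matrices in our range of $k$.

### 2.3 Reconstruction from pairs

For fixed $k\ge5$, Bresler, Guo, Polyanskiy and Yao [4] showed that a random $k$-uniform hypergraph can be reconstructed from its graph projection up to $n^{2-2/(k+1)+o(1)}$ edges. Their question concerns arbitrary estimators, in a regime where few pairs are covered. Our threshold for slowly growing $k$ is consistent with that exponent.

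### 2.4 Methods

The failure proof adapts the moment method for cliques in random graphs [3]. Its final correction inside $(k+2)$-sets is the edge-gadget idea of Barber, Kühn, Lo, Montgomery and Osthus [1]. Appendix A uses the expander argument of Berinde, Gilbert, Indyk, Karloff and Strauss [2].

## 3 Some preliminary results

Throughout, $n\to\infty$, $k\to\infty$ and $k=n^{o(1)}$. We write $L=\log n$ and $K=\binom k2$, and "whp" means with probability tending to one. The letter $e$ denotes a pair of indices. For a vector $Q$ indexed by pairs, $Q(F)=\sum_{e\in F}Q_e$ if $F$ is a set of pairs, and $Q(y)=Q\big(\binom y2\big)$ if $y\subseteq[n]$. Let $G_e$ be the number of planted sets containing $e$.

### 3.1 Optimal solutions

**Lemma 3.1.** *Let $\Gamma=\sum_jp_jX^{x_j}$. The optima of the relaxed rank problem are the vectors $u\ge0$, supported on $k$-sets, that satisfy $\sum_{y\supseteq e}u_y=\Gamma_e$ for every pair $e$.*

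*Proof.* Compare the traces and the sums of all entries in (1). Every decomposition satisfies
$$\sum_yu_y(|y|-k)^2=k^2(\|u\|_1-\|p\|_1).$$
So $\|u\|_1\ge\|p\|_1$, with equality exactly when $u$ is supported on $k$-sets. In a combination of $k$-sets, each diagonal entry is the off-diagonal row sum divided by $k-1$. The diagonal equations are therefore redundant. ∎

### 3.2 The function $D$

**Lemma 3.2.**

(a) $\max\{\log(1/\mu),\,1/(2\mu+1)\}\le D(\mu)\le\log(1+1/\mu)\le4D(\mu)$.

(b) *$D$ is continuous and strictly decreasing, with $D(\mu)\sim\log(1/\mu)$ at $0$ and $D(\mu)\sim1/(2\mu)$ at $\infty$. Hence $D(\mu')/D(\mu)\to1$ whenever $\mu'/\mu\to1$.*

(c) *For $|\lambda|\le1$,*
$$\mathbb E\exp\Big(\lambda\Big(\log\frac{1+P}\mu-D(\mu)\Big)\Big)\le\exp(4\lambda^2D(\mu)).$$

*Proof.* Clearly $D\ge\log(1/\mu)$, and Jensen's inequality gives $D\le\log(1+1/\mu)$. Put $s=P/\mu-1$. Since $1+P$ has the size-biased law of $P$, we have $D=\mathbb E[(1+s)\log(1+s)-s]$. Moreover,
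$$\frac{s^2}{2+2s/3}\le(1+s)\log(1+s)-s\le\frac{s^2}2-\frac{s^3}6+\frac{s^4}3.$$
The second, third and fourth moments of $s$ are $\mu^{-1}$, $\mu^{-2}$ and $3\mu^{-2}+\mu^{-3}$. By Cauchy–Schwarz the left inequality gives $D\ge1/(2\mu+2/3)$. The right one gives $D\le1/(2\mu)+O(\mu^{-2})$ at infinity.

The last inequality of (a) follows from the two lower bounds, used for $\mu<1/2$ and $\mu\ge1/2$ respectively. Also
$$D'(\mu)=\mathbb E\log\frac{2+P}{1+P}-\frac1\mu\le\mathbb E\frac1{1+P}-\frac1\mu<0.$$
This proves (a) and (b).

For (c), let $V=(1+P)/(1+\mu)$. Then $\mathbb EV=1$ and $\mathbb EV^{-1}=(1+1/\mu)(1-\exp(-\mu))$, so
$$\mathbb E(V+V^{-1}-2)\le\min(\mu,1/\mu)\le4D.$$
Now take expectations in $V^\lambda\le1+\lambda\log V+\lambda^2(V+V^{-1}-2)$. ∎

### 3.3 The Poisson model

In the *Poisson model* the number of planted sets is Poisson with mean $r$. The numbers of planted sets in disjoint classes of $k$-sets are then independent Poisson variables.

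We use the Mecke formula [12]. It says that the expectation of a sum over ordered $t$-tuples of different members of the family is $r^t$ times the expected summand for $t$ independent uniform $k$-sets *added* to the family.

Put $g_0=6\mu+L^2$ and $\mathrm{ex}(Y)=\sum_j(|x_j\cap Y|-2)_+$. A Poisson variable of mean $\mu$ exceeds $g_0$ with probability at most $2^{-L^2}$.

**Lemma 3.3.** *In the Poisson model, assume $|\log\mu|=o(L)$. Fix a constant $A$ and a set $Y$ of size $O(k)$. For large $n$:*

(a) *$\mathbb P(\mathrm{ex}(Y)\ge t)\le2n^{-t/2}$ for all $t$.*

(b) *There are independent $\mathrm{Poisson}(\mu)$ variables $P_e$, $e\subseteq Y$, such that with probability at least $1-n^{-A}$ we have $G_e,P_e\le g_0$ for all these pairs and $G_e=P_e$ for all but $O(1)$ of them.*

(c) *Whp any two planted sets share at most four indices, and every $G_e$ is at most $g_0$.*

*Proof.* A given $j$-set, $j\ge2$, lies in at most $\mu(k/n)^{j-2}$ planted sets on average, and
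$$\sum_{j\ge3}|Y|^j\mu(k/n)^{j-2}n^{(j-2)/2}=o(1). \tag{2}$$
The Poisson generating function gives $\mathbb En^{\mathrm{ex}(Y)/2}\le1+o(1)$, which proves (a).

The numbers of planted sets meeting $Y$ exactly in $e$ are independent Poisson variables of mean $\mu-O(\mu k^2/n)$. Add independent Poisson variables to raise their means to $\mu$, and call the results $P_e$. The total added has mean at most $n^{-1+o(1)}$. Both this total and $\mathrm{ex}(Y)$ are at most $2A+2$, except with probability $o(n^{-A})$. This proves (b).

Finally, $r^2(k^2/n)^5=o(1)$, which gives (c). ∎

### 3.4 Small corrections

The next lemma holds in both models and is proved in Appendix A.

**Lemma 3.4.** *There is an absolute constant $c>0$ with the following property. If $(1+\mu)\log k=o(k)$, then whp, for every $v\in[n]$ and all real $h_j$,*
$$\Big\|\sum_{j:\,v\in x_j}h_j\mathbf 1_{x_j\setminus\{v\}}\Big\|_1\ge\frac{ck}{\sqrt{1+\mu}}\sum_{j:\,v\in x_j}|h_j|.$$

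**Corollary 3.5.** *On this event the matrices $X^{x_j}$ are linearly independent. Moreover, for all real $\delta_j$ there is a vector $W$ indexed by pairs with*
$$W(x_j)=K\delta_j\ \text{ for all }j,\qquad\|W\|_\infty\le c^{-1}\sqrt{1+\mu}\,\|\delta\|_\infty.$$

*Proof.* Row $v$ of a linear dependence shows that the coefficients of all sets containing $v$ vanish. This proves independence.

For fixed $v$, consider the linear functional sending $\mathbf 1_{x_j\setminus\{v\}}$ to $(k-1)\delta_j$ whenever $v\in x_j$. Its norm with respect to $\ell_1$ is at most $c^{-1}\sqrt{1+\mu}\,\|\delta\|_\infty$. By the Hahn–Banach theorem it is represented by a vector $w_v$ whose entries obey this bound. Take $W_{uv}=(w_u(v)+w_v(u))/2$. ∎

## 4 New threshold results

### 4.1 Recovery below the threshold

**Theorem 4.1.** *Fix $0<\varepsilon<1$. If $kD(\mu)\ge(2+\varepsilon)\log n$, then whp the matrices $X^{x_j}$ are the vertices of a simplex face of $\mathsf{COR}(n)$, and the planted sets are recovered.*

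The conclusion passes to subfamilies. By Lemma 3.2(b), increasing $r$ until $kD(\mu)=(2+\varepsilon/2)L$ multiplies it by a factor bounded away from $1$. After renaming $\varepsilon$, we may therefore work in the Poisson model with
$$kD=(2+\varepsilon)L,\qquad D=D(\mu).$$
Lemma 3.2(a) gives $n^{-3/k}\le\mu\le k/(2L)$. Hence $r\le n^2$, and Lemmas 3.3 and 3.4 apply.

We shall weight the pairs so that the planted sets are exactly the heaviest $k$-sets. We start from log-likelihood ratios:
$$Q_e=f(G_e),\qquad f(g)=\log(g/\mu)\ \ (g\ge1),\qquad f(0)=-2\log k.$$
These weights will deal with all sets except the near neighbors of planted sets. A sparse modification will deal with those neighbors, and Corollary 3.5 will then make the planted weights equal.

We have $|f(g)|=o(L)$ for $g\le2g_0$. Thus the $O(1)$ exceptional pairs in Lemma 3.3(b) change any sum by $o(L)$. Also $\mathbb E\exp f(P)\le1+k^{-2}$. By Lemma 3.2(c), a sum $\Sigma$ of at most $mk$ independent copies of $f(1+P)$ satisfies
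$$\mathbb P(|\Sigma-\mathbb E\Sigma|\ge t)\le2\exp(-\lambda t+12\lambda^2mL),\qquad0\le\lambda\le1. \tag{3}$$

**Lemma 4.2.** *For each fixed $0<\eta<1$ there is a constant $C_\eta$ such that whp every planted set $x$ satisfies:*

(a) $|Q(x)-KD|\le16\sqrt k\,L$;

(b) *for every $R\subseteq x$, the set $F$ of pairs of $x$ meeting $R$ has $Q(F)\ge D|F|-\eta|R|L-C_\eta L$.*

*Proof.* Add $x$ by the Mecke formula and apply Lemma 3.3(b) with $Y=x$ and $A=3$. Up to an error $o(L)$, the sums in question are sums of independent copies of $f(1+P)$, which has mean $D$.

For (a), use (3) with $m=k$, $\lambda=k^{-1/2}$ and $t=15\sqrt kL$. For (b), use $m=|R|$, $\lambda=\eta/24$ and $t=\eta mL+3L/\lambda$. The bound in (3) is then $2n^{-3-\eta^2m/48}$, and there are at most $k^m$ choices of $R$. The expected number of exceptional planted sets is $O(rn^{-3})=o(1)$. ∎

**Lemma 4.3.** *There are constants $c_0,C_0>0$ such that whp the following holds. If $y$ is a $k$-set, $x$ is a planted set maximizing $|x\cap y|$, and $m=|y\setminus x|$, then*
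$$Q(y)-Q(x)\le-c_0mL+C_0L.$$

*Proof.* Call a planted set *heavy* for $y$ if it contains more than $k/24$ indices of $y$, and *light* otherwise. By Lemma 3.3(c), whp no $y$ has more than 24 heavy sets. Let $G^y_e$ count the light sets containing $e$.

*A moment bound.* For fixed $y$ and $F\subseteq\binom y2$, the Mecke formula gives
$$\mathbb E\prod_{e\in F}G^y_e=\sum_{\text{partitions of }F}\ \prod_{\text{blocks }B}\Lambda(B),$$
where $\Lambda(B)$ is the mean number of light sets containing every pair in $B$. Singleton blocks have $\Lambda(B)\le\mu$. A larger block spans $j\ge3$ indices and has $\Lambda(B)\le\mu(k/n)^{j-2}$, with $\Lambda(B)=0$ if $j>k/24$. Consequently
$$\mathbb E\prod_{e\in F}\frac{G^y_e}\mu\le\prod_{|B|\ge2}\Big(1+\frac{\Lambda(B)}{\mu^{|B|}}\Big)\le\exp\sum_{3\le j\le k/24}k^j\mu\Big(\frac kn\Big)^{j-2}\Big(1+\frac1\mu\Big)^{\binom j2}.$$
In this range Lemma 3.2(a) gives $(1+1/\mu)^{\binom j2}\le n^{(j-1)/4}\le n^{(j-2)/2}$. By (2), the right side is $1+o(1)$. Since $\exp f(g)\le g/\mu+k^{-2}$, expanding the product yields
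$$\mathbb E\exp\sum_{e\in F}f(G^y_e)\le(1+o(1))(1+k^{-2})^K\le2. \tag{4}$$

*Pairs outside the heavy sets.* Relabel the heavy sets of $y$ as $x_1,\dots,x_b$, with $x_1=x$ if $b\ge1$. Let $d$ be the number of indices of $y$ in none of them, and let $F$ consist of the pairs of $y$ contained in none of them. If $b=0$, use $m=k$ in this paragraph.

Given $x_1,\dots,x_b,m,d$, there are at most $(24k^2)^mn^d$ choices of $y$. Adding heavy sets does not change $G^y$, and $G_e=G_e^y$ on $F$. Since $r^b\le n^{48}$, the Mecke formula, (4) and Markov's inequality show that whp, for all $y$,
$$Q(F)\le dL+m\log(24k^2)+49L. \tag{5}$$

If $b=0$, this gives $Q(y)\le(1+o(1))kL$. Lemma 4.2(a) gives $Q(x)=(1+\varepsilon/2+o(1))kL$, so the claim holds with $c_0\le\varepsilon/3$.

*Pairs inside the heavy sets.* Let $b\ge1$ and use Lemma 4.2 with $\eta=10^{-5}$. First,
$$Q(y\cap x)\le Q(x)-\tfrac12Dm(2k-m-1)+\eta mL+O(L).$$
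For $i\ge2$, the two parts of that lemma give $Q(y\cap x_i)\le D\binom{|y\cap x_i|}2+2\eta kL$. Such sets exist only if $m\ge k/25$, and $\sum_{i\ge2}|y\cap x_i|\le m-d+O(1)$. Hence
$$\sum_{i\ge2}Q(y\cap x_i)\le\tfrac12kD(m-d)+1150\,\eta mL+O(L).$$
Only $O(1)$ pairs lie in two heavy sets. Add these estimates to (5) and use $L\le kD/2$:
$$Q(y)-Q(x)\le-\tfrac12Dm(k-m)+1200\,\eta mL+O(L).$$
As $k-m>k/24$, this is at most $-mL/50+O(L)$. ∎

Lemma 4.3 is inconclusive for bounded $m$. To treat that case, define the *star* of a planted set $x$ with center $v\in[n]$ to be $\{uv:u\in x\setminus\{v\}\}$. It is *inner* if $v\in x$ and *outer* otherwise.

An inner star is *bad* if its $Q$-weight is below $1.6L$. An outer star is *bad* if its $Q$-weight is above $1.4L$. Let $M_e$ be the number of bad stars containing $e$.

**Lemma 4.4.** *There is a constant $C_1$ such that, for each fixed $\eta>0$, whp:*

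(a) *each planted set has at most $C_1$ bad stars, inner stars have weight at least $-C_1L$, and outer stars have weight at most $C_1L$;*

(b) *for each planted $x$ and each $v$, the bad stars of the other planted sets contain at most $C_1$ pairs of $x\cup\{v\}$, counted with multiplicity;*

(c) *$M_e\le C_1$ for every pair, and $M(y)\le\eta k^2$ for every $k$-set $y$.*

*Proof.* (a) Apply Lemma 4.2(b) with parameter $0.1$. Singletons $R$ give the lower bound for inner stars. If $R$ consists of a fixed number $m$ of centers of bad inner stars, we obtain $1.9mL-C_{0.1}L\le1.6mL+o(L)$, which bounds $m$.

For outer stars, use Lemma 3.3(b) and $\mathbb E\exp f(P)\le1+k^{-2}$. A given outer star has weight above $4L$ with probability at most $n^{-4+o(1)}$. Six given outer stars of one set are all bad with probability at most $n^{-8.4+o(1)}$. The expected numbers of candidates are at most $n^3$ and $n^8$ respectively. This proves (a).

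For (b) and (c), say that a planted set *spoils* $Y$ if one of its bad stars contains a pair of $Y$. Fix a constant $t$ and a set $Y$ with $|Y|\le k+1$. We allow one set $x_0\subseteq Y$ to have been added to the family. Count the $t$-tuples of other planted sets that spoil $Y$. By Lemma 3.3(c), we need only count tuples whose members share at most four indices with each other and with $x_0$. We claim that
$$\mathbb E(\text{number of such tuples})\le n^{-t/400}. \tag{6}$$

The mean number of inner stars with a pair in $Y$ is at most $|Y|^2\mu=n^{o(1)}$. For outer stars it is at most $|Y|^2rk/n=n^{1+o(1)}$.

Add $t$ sets by the Mecke formula, with one such star chosen for each. After $O(1)$ pairs are discarded, the stars are disjoint, and no remaining pair of a star lies in an added set other than its own. Apply Lemma 3.3(b), with $A=2t$, to the union of $Y$ and the added sets. Up to errors $o(L)$, the star weights become independent sums of copies of $f(1+P)$ or $f(P)$.

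An inner star is then bad with probability at most $n^{-1/300+o(1)}$, by (3) with $m=1$ and $\lambda=1/60$. An outer star is bad with probability at most $n^{-1.4+o(1)}$. Multiplying these bounds by the numbers of candidates proves (6).

(b) Take $x_0=x$, $Y=x\cup\{v\}$ and $t=1600$ in (6). There are at most $n^3$ choices on average, so whp fewer than 1600 other sets spoil any such $Y$. Each has $O(1)$ bad stars, and each of those has at most five pairs in $Y$.

(c) Fix $s\ge2$. By (6) and Lemma 3.3(a), whp every $s$-set $Y$ is spoiled by fewer than $400(s+1)$ sets and has $\mathrm{ex}(Y)\le2s+2$. By (a),
$$M(Y)\le O(1)\sum_{x\text{ spoils }Y}|x\cap Y|\le Cs,$$
with $C$ independent of $s$. The case $s=2$ bounds $M_e$. Averaging over the $s$-subsets of $y$ gives $M(y)\le Ck^2/(s-1)$, and we take $s$ large. ∎

*Proof of Theorem 4.1.* Let $\beta=(C_1+2)L/(k-1)$. For each bad inner star, add $\beta$ to the weights of its pairs. For each bad outer star, subtract $\beta$. Call the result $Q'$.

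Let $y$ be a non-planted $k$-set, with $x$ and $m\ge1$ as in Lemma 4.3. We show that, for a constant $c'>0$,
$$Q'(y)-Q'(x)\le-c'mL. \tag{7}$$
The modifications made for the stars of $x$ itself raise pairs inside $x$ and lower pairs outside $x$. They can only decrease the left side of (7).

Suppose first that $m<2C_0/c_0$. By Lemma 4.4(a) and (b), every inner star of $x$ has $Q'$-weight at least $1.6L-o(L)$, and every outer star has $Q'$-weight at most $1.4L+o(L)$. Apart from $O(1)$ pairs, passing from $x$ to $y$ removes $m$ inner stars and adds $m$ outer ones. The difference is therefore at most $-0.2mL+o(L)$.

Suppose next that $m\ge2C_0/c_0$, so that $Q(y)-Q(x)\le-c_0mL/2$. Every pair of $x$ or of $y$ lies in $y\setminus x$ or in one of the $m$ sets $x\cup\{v\}$, $v\in y\setminus x$. By Lemma 4.4(b) and (c), the stars of other planted sets change the difference by at most $C_1\beta(m+m^2)$. This is at most $c_0mL/4$ when $m\le\delta k$, for a small constant $\delta$. When $m>\delta k$, the change is at most $\beta(M(x)+M(y))\le2\beta\eta k^2$. This too is at most $c_0mL/4$ if $\eta$ is small enough. So (7) holds.

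By Lemmas 4.2(a) and 4.4, $Q'(x_j)=KD+O(\sqrt kL)$. Apply Corollary 3.5 with $\delta_j=D-Q'(x_j)/K$. The correction $W$ satisfies
$$\|W\|_\infty=O\big(\sqrt{1+\mu}\,Lk^{-3/2}\big)=o(L/k).$$
At most $2mk$ pairs lie in exactly one of $x$ and $y$, so $W$ changes the left side of (7) by $o(mL)$. Thus $Q''=Q'+W$ gives weight $KD$ to every planted set and smaller weight to every other $k$-set.

The $k$-sets span a face of $\mathsf{COR}(n)$, since $(|y|-k)^2$ is a nonnegative affine function of $X^y$. Within this face, $Q''$ exposes the planted vertices, which are linearly independent. By Lemma 3.1, every optimum has the same total mass and the same total $Q''$-weight as the planted decomposition. It is therefore supported on planted sets, and by independence it equals the planted decomposition. ∎

### 4.2 Failure above the threshold

**Theorem 4.5.** *Fix $0<\varepsilon<1$. If $r\le n^2$ and $kD(\mu)\le(2-\varepsilon)\log n$, then whp the relaxed rank problem for $\sum_jX^{x_j}$ has an optimum in which every set shares at most seven indices with each planted set. Consequently, the planted decomposition is not the unique optimum for any positive weights.*

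By Lemma 3.2(a), $n^{-2/k}\le\mu\le k^2$. A Poisson variable of integer mean $r\le n^2$ equals $r$ with probability at least $1/(3n)$. It is therefore enough to work in the Poisson model and obtain failure probability $O(n^{-2})$.

The counts $G_e$ are dependent. The first step is to write $G$ exactly as an average of arrays with independent entries. Let $S$ range over the subsets of $[n]$ of size $\lfloor n/k^2\rfloor$. For $e\subseteq S$, let $G^S_e$ count the planted sets $x$ with $x\cap S=e$.

For fixed $S$, these are independent Poisson variables of mean $\pi\mu$. Here $\pi=1-O(1/k)$ is the probability that a uniform $k$-set containing $e$ meets $S$ only in $e$. By symmetry, $\pi$ is also the probability of this event when the $k$-set is fixed and $S\supseteq e$ is uniform. Hence $T^S_e=G^S_e/(\pi\mu)$ satisfies, for every planted family,
$$\operatorname*{avg}_{S\supseteq e}T^S_e=G_e/\mu. \tag{8}$$

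Put $\gamma=\varepsilon/4$ and $\sigma=\varepsilon^2/1000$, and fix an even integer $q\ge4/\sigma$. Call a $(k+2)$-set $z\subseteq S$ *good* if
$$\prod_{e\in F}T^S_e\le n^{(1-\gamma)j}$$
whenever $F$ is a union of at most $q$ sets of the form $\binom{z'}2$, $z'\subseteq z$, and $F$ spans $j+2\ge3$ indices. Define
$$w_S(z)=\mathbf 1\{z\text{ is good}\}\prod_{e\subseteq z}T^S_e,\qquad Z^S_e=\operatorname*{avg}_{e\subseteq z\subseteq S}w_S(z).$$

**Lemma 4.6.** *For $e\subseteq S$, $0\le g\le g_0$ and large $n$,*
$$\mathbb E\big[(Z^S_e-T^S_e)^q\mid G^S_e=g\big]\le n^{-2\sigma q}.$$

*Proof.* For $g=0$ both terms vanish. Condition on $G^S_e=g\ge1$ and write $T=T^S_e$, so that $|\log T|=o(L)$.

*The mean.* For $z\supseteq e$, write $\mathbb E\,w_S(z)/T=1-\rho$. By size-biasing, $\rho$ is the probability that $z$ is not good when its other pairs have independent counts distributed as $1+\mathrm{Poisson}(\pi\mu)$.

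A set $F$ spanning $j+2$ indices has at most $j(k+5)/2$ pairs. By Lemma 3.2(b),
$$|F|D(\pi\mu)\le(1-\varepsilon/2+o(1))jL.$$
So a violation at $F$ requires the sum of the logarithms over $F\setminus\{e\}$ to exceed its mean by at least $\varepsilon jL/5$. Lemma 3.2(c) with $\lambda=\varepsilon/40$ bounds the probability of this by $n^{-\varepsilon^2j/400}$. There are at most $(2^q(k+2))^{j+2}=n^{o(j)}$ choices of $F$. Hence $\rho\le n^{-\varepsilon^2/400+o(1)}$.

*The fluctuation.* Let $z_1,\dots,z_q$ be independent uniform $(k+2)$-subsets of $S$ containing $e$, and put $V_a=w_S(z_a)/T-(1-\rho)$. Then
$$\mathbb E\big(Z^S_e/T-(1-\rho)\big)^q=\mathbb E\,V_1\cdots V_q.$$
If some $z_a$ meets the others only in $e$, then $V_a$ is centered and independent of the other factors. Such tuples contribute zero.

For any other tuple, the graph joining $a$ and $b$ when $z_a\cap z_b\ne e$ has no isolated vertex. The tuple can thus be reordered so that at least $q/2$ of the numbers
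$$j_a=|(z_a\setminus e)\cap(z_1\cup\dots\cup z_{a-1})|$$
are positive.

Reveal the counts on $z_1,z_2,\dots$ in turn. If $j_a\ge1$, the pairs of $z_a$ already revealed form $F=\bigcup_{b<a}\binom{z_a\cap z_b}2$, which spans $j_a+2$ indices. Goodness bounds their product by $n^{(1-\gamma)j_a}$, and the remaining factors are independent with mean one. The conditional expectation of $|V_a|$ is therefore at most $n^{(1-\gamma+o(1))j_a}$. If $j_a=0$, it is at most $2$.

Given the earlier sets, $j_a=j$ has probability at most $(qk^2/(|S|-2))^j=n^{-(1-o(1))j}$. Summing over $j\ge1$, each position with $j_a\ge1$ contributes a factor $n^{-\gamma+o(1)}$. Allowing for the orderings and for the choice of these positions,
$$\mathbb E\,V_1\cdots V_q\le q!\,4^q\,n^{-(\gamma-o(1))q/2}.$$
Together with the bounds on $\rho$ and $T$, this proves the lemma. ∎

*Proof of Theorem 4.5.* For each $(k+2)$-set $z\subseteq[n]$, put
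$$b_z=\mu\binom{n-2}{k}^{-1}\operatorname*{avg}_{S\supseteq z}w_S(z),\qquad\text{so that}\qquad\sum_{z\supseteq e}b_z=\mu\operatorname*{avg}_{S\supseteq e}Z^S_e.$$
Since $G^S_e\le G_e$, identity (8), Jensen's inequality and Lemma 4.6 give
$$\mathbb P\Big(\Big|\sum_{z\supseteq e}b_z-G_e\Big|>\mu n^{-\sigma},\ G_e\le g_0\Big)\le n^{-\sigma q}\le n^{-4}.$$

Now reset $b_z$ to zero whenever some planted set shares at least eight indices with $z$. For fixed $z$, this event has probability at most $(k+2)^8\mu(k/n)^6=n^{-6+o(1)}$. It is independent of $w_S(z)$, which depends only on sets meeting $S$ in two indices, and $\mathbb Ew_S(z)\le1$. By Markov's inequality, the weight removed at a given pair exceeds $1/n$ with probability $O(n^{-4})$.

Let $B_e=\sum_{z\supseteq e}b_z$ after the removal. If $G_e=0$, then $B_e=0$. With probability $1-O(n^{-2})$, all other pairs satisfy $G_e/B_e=1+O(n^{-\sigma/2})$. Then $G$ is the sum, over all $z$ with $b_z>0$, of the vectors
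$$b_z\,(G_e/B_e)_{e\subseteq z},$$
extended by zero outside $z$.

It remains to decompose each of these vectors into $k$-subsets of $z$. Index such a subset by the pair it omits. The inclusion matrix of pairs in $k$-subsets is then the adjacency matrix of the Kneser graph on $\binom z2$. Its eigenvalues are $K$, $-(k-1)$ and $1$, and the constant vector has eigenvalue $K$. Its inverse has Euclidean operator norm at most $1$, so it maps $(G_e/B_e)_{e\subseteq z}$ to a vector with entries
$$1/K+O(kn^{-\sigma/2})>0.$$
Summing over $z$ gives a nonnegative vector $u$ on $k$-sets with pair sums $G_e$. It has the required support and is optimal by Lemma 3.1.

For general positive weights, subtract $\tau=\min_jp_j$ from each planted weight and add $\tau u$. This gives a second optimum. ∎

### 4.3 Threshold corollaries

Call $r^*$ a *sharp threshold* if, for every fixed $\varepsilon>0$, recovery holds whp for $r\le(1-\varepsilon)r^*$ and fails whp for $(1+\varepsilon)r^*\le r\le n^2$.

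**Corollary 4.7.**

(a) *If $k/\log n\to\infty$, then $r^*=n^2/(4k\log n)$ is a sharp threshold.*

(b) *If $k/\log n\to\kappa\in(0,\infty)$, then $r^*=D^{-1}(2/\kappa)\,n^2/k^2$ is a sharp threshold.*

(c) *If $k=o(\log n)$, the transition occurs at $r=n^{2-(2+o(1))/k}/k^2$.*

*Proof.* Combine Theorems 4.1 and 4.5 with Lemma 3.2(b) and $\mu\sim rk^2/n^2$. ∎

Part (a) is the Gaussian value of Section 2.2 with $a=\binom n2$ and $b=\binom nk$. In part (b), the Gaussian formula would put $\kappa/4$ in place of $D^{-1}(2/\kappa)$, whereas the latter is asymptotic to $\exp(-2/\kappa)$ as $\kappa\to0$. Numerically, the largest threshold in part (b) is about $0.15\,n^2/(\log n)^2$, near $\kappa=1.15$.

**Corollary 4.8.** *The same thresholds determine whether the planted vertices span a face of $\mathsf{COR}(n)$, and whether the corresponding cuts span a face of the cut polytope on $n+1$ nodes.*

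*Proof.* Theorem 4.1 gives a face. Under the hypotheses of Theorem 4.5, the barycenter of the planted vertices is whp a convex combination of other vertices, so their hull is not a face. Affine isomorphisms preserve both statements. ∎

## 5 Related results

The failure in Theorem 4.5 is caused by the relaxation. The sparsest decomposition remains unique well beyond the threshold.

**Proposition 5.1.** *If $rk\log k=o(n^2)$, then whp the following holds for Lebesgue-almost all positive weights: $\sum_jp_jX^{x_j}$ has rank $r$ in $\mathcal C(n)$, and the planted decomposition is the only optimum of the rank problem.*

*Proof.* Lemma 3.4 applies, so the span $V$ of the planted matrices has dimension $r$. Suppose that $X^y=\sum_jh_jX^{x_j}$ with $y\ne\emptyset$. The trace and the sum of all entries give $|y|=k\sum h_j$ and $|y|^2=k^2\sum h_j$, whence $|y|=k$. For $v\notin y$, row $v$ and Lemma 3.4 show that $h_j=0$ whenever $v\in x_j$. So some $x_j$ is contained in $y$, and $y$ is planted.

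There are finitely many subspaces spanned by generators of $\mathcal C(n)$. For almost all weights, each such subspace that contains $\Gamma$ contains all of $V$. The generators in a decomposition with at most $r$ terms must then span exactly $V$. They are therefore the planted ones. ∎

The critical rank of Section 4 is $O(n^2/(k\log n))$ throughout our range, and $\log n/\log k\to\infty$. The rank problem thus identifies decompositions that are longer, by an unbounded factor, than those identified by its relaxation.

## 6 Conclusion

For random decompositions with supports of size $k\to\infty$, $k=n^{o(1)}$, the relaxed rank problem recovers the decomposition up to the point where $\binom k2D(\mu)\sim\log\binom nk$, and no further. The same equation gives the number of random vertices of support size $k$ that span a face of the correlation polytope. For $k\gg\log n$, the analogy with compressed sensing proposed in [5] is correct down to the leading constant.

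The theorems concern exactness of the linear program and do not give a polynomial-time algorithm for it. They also leave open the sharp threshold for $k=n^\theta$ with fixed $0<\theta<1$, where the same equation predicts $r^*\sim n^2/(4k\log(n/k))$.

## Appendix A. Proof of Lemma 3.4

Fix $v$, and put
$$d=k-1,\qquad q=\frac d{n-1},\qquad m=\Big\lceil\frac{2(1+\mu)}q\Big\rceil,\qquad\nu=mq.$$
Then $2\le\nu=O(1+\mu)$, $\nu\le d$ and $m\log d=o(n)$.

The number of planted sets containing $v$ has mean $\mu/q$ and exceeds $m$ with probability $o(1/n)$. After deleting $v$, these sets are independent uniform $d$-subsets of an $(n-1)$-set. Complete them to $m$ such subsets, and let $A$ have their indicator vectors as columns.

Let $\theta=c_1/\sqrt\nu$, where $c_1\le1/14$ is an absolute constant chosen below. It suffices to prove that, with probability $1-o(1/n)$,
$$\|Ah\|_1\ge\theta d\qquad\text{whenever }\|h\|_1=1. \tag{9}$$

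*Expansion.* Let $s=\lfloor\theta/(20q)\rfloor=n^{1-o(1)}$. We claim that any $j\le2s$ columns cover at least $(1-\theta)dj$ rows.

Expose their $dj$ elements in turn. Each repeats an earlier element with conditional probability at most $qj$. Put $\rho_j=\mathrm e\,qj/\theta<0.3$, where $\mathrm e=\exp(1)$. The failure probability for size $j$ is at most
$$\binom mj\rho_j^{\theta dj}\le\Big(\frac{\mathrm e^2\nu}\theta\rho_j^{\theta d-1}\Big)^j\le\rho_j^{\theta dj/2},$$
because $\theta d\ge c_1\sqrt d$ and $\nu/\theta=O(d^{3/2})$. For $j\le\sqrt n$ we have $\rho_j\le n^{-1/3}$. The sum over all $j\le2s$ is therefore $o(1/n)$.

*Concentrated vectors.* Order the columns by decreasing $|h_j|$. Let $U$ be the set of rows covered by the first $s$ columns, and let $\alpha=\sum_{j\le s}|h_j|$. Call a nonzero entry of $A$ in a row of $U$ a *repeat* if it is not the first in its row.

For $t\le s$, the first $t$ columns contain at most $\theta dt$ repeats. Each later block of at most $s$ columns contains at most $2\theta ds$ repeats, by expansion applied to that block together with the first $s$ columns. So for every $t$, the first $t$ columns contain at most $3\theta dt$ repeats.

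Summation by parts shows that the repeats have total $|h_j|$-weight at most $3\theta d$. Looking only at the rows in $U$, we get
$$\|Ah\|_1\ge(\alpha-6\theta)d.$$
This proves (9) if $\alpha\ge7\theta$. Otherwise, setting the first $s$ coordinates of $h$ to zero leaves a vector in
$$\mathcal G=\{g:\ \tfrac12\le\|g\|_1\le1,\ \|g\|_\infty\le150q\}.$$

*Spread vectors.* Fix $g\in\mathcal G$ and put $\tau=q/\sqrt\nu$. Let $\xi=\sum_jg_jb_j$, where the $b_j$ are independent Bernoulli variables of mean $q$. We claim that $\mathbb P(|\xi|\ge\tau/10)$ is bounded below by an absolute positive constant.

Suppose first that the coordinates exceeding $\tau$ in absolute value carry $\ell_1$ mass at least $1/4$. Select $\lceil1/(600q)\rceil$ of them and condition on all the other $b_j$. The events that none, and that exactly one, of the selected $b_j$ equals $1$ both have probability bounded below. Throughout one of these two events, $|\xi|\ge\tau/2$.

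Otherwise the coordinates of absolute value at most $\tau$ carry mass at least $1/4$. Condition on the other $b_j$. By Cauchy–Schwarz, the remaining variance $\omega^2$ is at least $q(1-q)/(16m)\ge\tau^2/17$. The fourth central moment is at most $3\omega^4+\tau^2\omega^2\le20\omega^4$. Whatever the conditional mean, the Paley–Zygmund inequality applied to $\xi^2$ gives $|\xi|\ge\omega/2$ with probability bounded below. This proves the claim.

If all entries of $A$ were independent Bernoulli variables of mean $q$, its rows would be independent. Chernoff's bound would then give
$$\mathbb P\big(\|Ag\|_1<c_2d/\sqrt\nu\big)\le\exp(-c_2n)$$
for an absolute constant $c_2>0$. Our model is obtained by conditioning on all column sums being $d$, an event of probability at least $d^{-m}$.

The set $\mathcal G$ has a $\theta$-net in $\ell_1$ of size at most $(3/\theta)^m\le d^m$. Since $m\log d=o(n)$, with probability $1-\exp(-\Omega(n))$ every point of the net satisfies $\|Ag\|_1\ge c_2d/\sqrt\nu$.

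A vector $h$ with $\alpha<7\theta$ is within $8\theta$ of the net, and $A$ has norm $d$ as an operator on $\ell_1$. Hence
$$\|Ah\|_1\ge c_2d/\sqrt\nu-8\theta d\ge\theta d,$$
provided $c_1\le c_2/9$. This proves (9), and a union bound over $v$ completes the proof. ∎
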